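\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\RR}{\widehat{\mathbb{R}}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Mixed volumes and numbers of Nash equilibria]{On the gap between the mixed volume and the number of Nash equilibria of scalar polynomial games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee and Tang showed that, for a generic dense polynomial game, the polyhedral homotopy tracks one path for each complex KKT point. We ask how many of these paths can end at Nash equilibria. We consider $N\ge2$ unconstrained players with scalar strategies, whose costs have even degrees $d_i$, not all $2$, in their own variables. If each player interacts bilinearly with the next player on a ring and with nobody else, the mixed volume is $\prod(d_i-1)$, but the maximal number of equilibria is exactly $1+\sum(d_i-2)$. For dense costs that are affine in the next player's strategy and involve no other rival, the mixed volume is $1+\prod(d_i-1)$, and a generic game has at most $8\sum(d_i-1)^2$ equilibria. For the unimodal games of this kind the maximum is exactly $2\sum(d_i-2)$, provided that two of the degrees exceed $2$. In contrast, when bilinear interactions between all players are allowed, strongly convex games can attain the mixed volume up to the factor $\min_i(d_i-1)$.
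\end{abstract}

\maketitle

\section{Introduction}

Let $N\ge2$ players choose real numbers $x_1,\dots,x_N$, and let the $i$th player's cost be a real polynomial $f_i(x)$. A point $u\in\re^N$ is a \emph{Nash equilibrium} (NE) if each $u_i$ is a global minimizer of $f_i(\cdot,u_{-i})$ on $\re$. We fix degrees $d_i\ge2$, read the indices of players modulo $N$, and write
\[
k_i:=d_i-1,\qquad D:=\prod_{i=1}^N(d_i-1),\qquad \sigma:=\sum_{i=1}^N(d_i-2).
\]
A \emph{bilinear game} has the costs
\begin{equation}\label{eq:bil}
f_i(x)=p_i(x_i)-x_i\sum_{j\ne i}a_{ij}x_j,\qquad \deg p_i=d_i.
\end{equation}
It is \emph{strongly convex} if every $p_i''$ is positive on $\re$. It is a \emph{bilinear ring game} if $a_{ij}\ne0$ exactly when $j=i+1$. A \emph{dense ring game} has the costs
\begin{equation}\label{eq:dense}
f_i(x)=p_i(x_i)-x_{i+1}\,q_i(x_i),\qquad \deg p_i,\ \deg q_i\le d_i.
\end{equation}
We call it \emph{unimodal} if, for each $i$, the rational function $p_i'/q_i'$ has degree exactly $k_i$, and $p_i-yq_i$ has at most one real stationary point for every $y\in\re$.

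Lee and Tang \cite{LT} compute the equilibria of polynomial games, with or without constraints, in two stages. They solve the complex KKT system by the polyhedral homotopy \cite{HS}, and then test its real solutions by semidefinite relaxations. They prove that the first stage wastes no path when the data are generic dense polynomials of prescribed multidegrees. The family \eqref{eq:dense} is one such choice of multidegrees. Their notion of optimality compares paths with complex KKT points. We compare paths with equilibria.

The complex count is well studied. Nie, Ranestad and Tang \cite{NRT} give a formula for it, and they comment that it is usually much larger than the real count. Sparse optimization problems are treated in \cite{LMR}, and finite games on networks in \cite{Datta,HWW}. For totally mixed equilibria of finite games, McKelvey and McLennan \cite{MM} proved that the complex count is attained by actual equilibria. For network games with continuous strategies, conditions for uniqueness are given in \cite{PO}. Guilberteau \cite{Gui} shows that a cyclic feedback loop has at most three equilibria under a convexity condition on its response functions. For the games \eqref{eq:bil} and \eqref{eq:dense} of arbitrary degrees, we know of no earlier bound that is subexponential in $N$.

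Suppose that all $d_i$ are even and $\sigma>0$. We prove the following.
\begin{itemize}
\item A bilinear ring game has at most $\sigma+1$ NEs, against the mixed volume $D$. Neither convexity nor genericity is needed. The bound is attained on an open set of strongly convex ring games (Theorem~\ref{thm:ring}).
\item An open set of strongly convex bilinear games has at least $D/\min_ik_i$ NEs (Theorem~\ref{thm:network}). So, over all bilinear games, a homotopy that reaches every NE cannot save more than the factor $\min_ik_i$. If one player has a quadratic cost, it cannot save a single path.
\item A generic dense ring game has at most $8\sum k_i^2$ NEs, against the mixed volume $D+1$ (Theorem~\ref{thm:dense}). Thus an exponential gap occurs within the setting of \cite[Theorem~4.1]{LT}.
\item If at least two of the $d_i$ exceed $2$, the maximal number of NEs of a unimodal dense ring game is $2\sigma$ (Theorem~\ref{thm:uni}).
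\end{itemize}
For instance, twenty quartic players on a bilinear ring give $3^{20}\approx3.5\cdot10^9$ paths. At most $41$ of them end at NEs, and $41$ can occur.

Our upper bounds use Fatou's theorem that attracting and parabolic fixed points attract critical points. We take the idea of counting real solutions in this way from the work of Khavinson and \'Swi\k{a}tek \cite{KS} and Khavinson and Neumann \cite{KN} on harmonic functions. Our extremal ring games come from maps whose critical orbits all land on critical fixed points, as in Geyer's proof \cite{Geyer} that the bound of \cite{KS} is sharp. Two matters need new arguments. Global optimality must be exploited when the costs are not convex, and the extremal maps must be compositions with factors of prescribed degrees.

Section~\ref{sc:pre} collects the tools. Bilinear games are treated in Section~\ref{sc:bil}, and dense ring games in Section~\ref{sc:dense}. Section~\ref{sc:ex} contains examples.

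\section{Preliminaries}\label{sc:pre}

\subsection{Optimality conditions and mixed volumes}
Every NE solves the KKT system $\partial f_i/\partial x_i=0$ $(i=1,\dots,N)$. If each $f_i$ is convex in $x_i$, then every real solution is an NE. The number of paths of the polyhedral homotopy is the mixed volume of the Newton polytopes of this system.

\begin{lemma}
For generic $p_i$ and $q_i$, the mixed volume of the KKT system is $D$ for \eqref{eq:bil}, whatever the $a_{ij}$ are, and $D+1$ for \eqref{eq:dense}.
\end{lemma}

\begin{proof}
For \eqref{eq:bil}, the $i$th polytope contains the segment $[0,k_ie_i]$ and lies in $k_i$ times the standard simplex. The segments and the simplices both have mixed volume $D$, so the claim follows by monotonicity. For \eqref{eq:dense}, the $i$th polytope is $[0,k_ie_i]+[0,e_{i+1}]$. Expand by multilinearity. The chosen segments have independent directions only if we always choose the first summand or always the second. These choices contribute $D$ and $1$.
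\end{proof}

\subsection{Basic facts from complex dynamics}
Let $\RR:=\re\cup\{\infty\}$. A rational map of degree $k$ has $2k-2$ critical points, counted with multiplicity. The \emph{multiplier} of a fixed point is the derivative there, in a local coordinate.

\begin{theorem}[Fatou; see {\cite[\S8 and \S10]{Milnor}}]\label{thm:fatou}
Let $R$ be a rational map of degree at least $2$, and let $w$ be a fixed point with multiplier $\lambda$.
\begin{enumerate}
\item If $|\lambda|<1$ or $\lambda=\pm1$, then the orbit of some critical point converges to $w$.
\item Let $|\lambda|<1$ or $\lambda=1$, and let the orbit of $z$ converge to $w$ without reaching it. Then $z$ lies in a component $U$ of the Fatou set in which all orbits converge to $w$. If $R(U)\subset U$, then $U$ contains a critical point.
\end{enumerate}
\end{theorem}

For a polynomial $\Pi$ of degree at least $2$, let $K(\Pi)\subset\cpx$ be the set of points with bounded orbits. The bounded Fatou components are the components of the interior of $K(\Pi)$. They are simply connected by the maximum principle.

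\begin{lemma}\label{lm:basin}
Let $\Pi$ be a real polynomial of degree at least $2$. Let $I$ be a bounded open interval with $\Pi(I)=I$, in which all orbits converge to an endpoint $w$. Then $I$ lies in a component $U$ of the interior of $K(\Pi)$. All orbits in $U$ converge to $w$, and $U$ contains a critical point of $\Pi$. Moreover, $U$ is invariant under complex conjugation, and $U\cap\re$ is an interval.
\end{lemma}

\begin{proof}
The multiplier of $w$ is nonnegative because $I$ is invariant. It is at most $1$ because orbits converge to $w$ without reaching it. By Theorem~\ref{thm:fatou}(2), the connected set $I$ lies in one Fatou component $U$, in which all orbits converge to $w$. Since $\Pi(I)=I$, we have $\Pi(U)\subset U$, so $U$ contains a critical point.

The conjugate of $U$ is a component that meets $U$, so it equals $U$. Let $\varphi$ be the Riemann map from $U$ to the unit disc with $\varphi(a)=0$ and $\varphi'(a)>0$, for some $a\in I$. By uniqueness, $\varphi$ commutes with conjugation. Hence $U\cap\re=\varphi^{-1}((-1,1))$ is connected.
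\end{proof}

\subsection{A fixed point lemma}
For $n\ge2$, let $\mathcal T_n$ be the set of tuples $t$ with $0=t_1<\dots<t_n=1$. The \emph{spacings} $g_l(t):=t_{l+1}-t_l$ identify $\mathcal T_n$ with an open simplex. We will construct maps with prescribed critical orbits from fixed points on this simplex. This is a real version of Thurston's method; see \cite{DH} and, for interval maps, \cite[Section~II.4]{MvS}.

\begin{lemma}\label{lm:kkm}
Let $\Psi:\mathcal T_n\to\mathcal T_n$ be continuous. Suppose there are $\delta>0$ and $s\in\{1,-1\}$ such that, for all $l$ and $t$,
\[
g_l(t)\le\delta\quad\Longrightarrow\quad h_l(t):=s\,\bigl(g_l(\Psi(t))-g_l(t)\bigr)<0.
\]
Then $\Psi$ has a fixed point.
\end{lemma}

\begin{proof}
We may assume $\delta<1/(n-1)$. On the compact simplex where all $g_l\ge\delta$, consider the closed sets $A_l:=\{h_l\ge0\}$. Since $\sum_lh_l=0$, each point $t$ lies in some $A_l$, and this $l$ satisfies $g_l(t)>\delta$. Thus the face where $g_l=\delta$ for all $l\notin L$ is covered by the $A_l$ with $l\in L$. By the Knaster--Kuratowski--Mazurkiewicz lemma, the $A_l$ have a common point. All $h_l$ vanish there.
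\end{proof}

\section{The number of NEs of bilinear games}\label{sc:bil}

The mixed volume of a bilinear game does not depend on which players interact. The two theorems of this section show that the maximal number of NEs does.

\begin{theorem}\label{thm:ring}
Let all $d_i$ be even and let $\sigma>0$. Every bilinear ring game has at most $\sigma+1$ NEs. The space of bilinear ring games contains a nonempty open set of strongly convex games with exactly $\sigma+1$ NEs.
\end{theorem}

\begin{theorem}\label{thm:network}
Let all $d_i$ be even. The space of bilinear games contains a nonempty open set of strongly convex games with at least $D/\min_ik_i$ NEs.
\end{theorem}

If some $d_i$ is odd, then \eqref{eq:bil} is unbounded below in $x_i$, and there is no NE.

\subsection{The upper bound on a ring}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ring}]
Put $a_i:=a_{i,i+1}$ and $P_i:=p_i'/a_i$. The KKT system reads $x_{i+1}=P_i(x_i)$. So the $i$th coordinate of an NE is a fixed point of the composition of $N$ factors
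\[
\Pi_i:=P_{i+N-1}\circ\dots\circ P_{i+1}\circ P_i,
\]
which has degree $D\ge2$. Any one coordinate determines all the others. Hence there are finitely many NEs, and two distinct NEs $u,v$ differ in every coordinate. Adding the $i$th player's optimality inequalities at $u$ and at $v$ then gives
\begin{equation}\label{eq:order}
a_i(u_i-v_i)(u_{i+1}-v_{i+1})>0.
\end{equation}

We may assume that two distinct NEs $u,v$ exist. Change the signs of variables so that $u_i<v_i$ for all $i$. Then all $a_i$ are positive. After dividing $f_i$ by $a_i$, we have $a_i=1$ and $P_i=p_i'$. By \eqref{eq:order}, the NEs appear in the same order in every coordinate.

Two consecutive NEs $u<v$ define a \emph{gap} $G=(G_1,\dots,G_N)$, where $G_i:=(u_i,v_i)$. A \emph{critical pair} is a pair $(i,c)$ with $c\in\cpx$ and $P_i'(c)=0$. There are $\sigma$ critical pairs, counted with multiplicity. We must show that there are at most $\sigma$ gaps. We do so by charging each gap either to a critical pair or to a basin, as defined below.

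\smallskip\noindent\textbf{Monotone gaps.}
Call $G$ \emph{monotone} if every $P_i$ is increasing on $G_i$. Then $P_i(G_i)=G_{i+1}$. We claim that $\Pi_i$ has no fixed point in $G_i$. Otherwise there is a KKT point $z$ with $u_j<z_j<v_j$ for all $j$. The function $\phi(x):=p_j(x)-z_{j+1}x$ is convex on $[u_j,v_j]$, so $z_j$ minimizes it there. For $x<u_j$, the optimality of $u_j$ gives
\[
\phi(x)-\phi(u_j)\ge(z_{j+1}-u_{j+1})(u_j-x)>0.
\]
Likewise $\phi(x)>\phi(v_j)$ for $x>v_j$. So $z$ is an NE between $u$ and $v$, which is impossible.

It follows that all $\Pi_i$-orbits in $G_i$ converge to the same endpoint $w_i$. Since $P_i\circ\Pi_i=\Pi_{i+1}\circ P_i$, the point $w$ equals $u$ or $v$. Let $U_i\supset G_i$ be the component given by Lemma~\ref{lm:basin}. We call $U=(U_1,\dots,U_N)$ a \emph{basin} with \emph{limit} $w$, and we charge $G$ to $U$.

The map $P_i$ is open and sends $K(\Pi_i)$ into $K(\Pi_{i+1})$. Hence $P_i(U_i)\subset U_{i+1}$. Basins have three further properties.
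\begin{enumerate}
\item[(a)] Each basin contains a critical pair, that is, one with $c\in U_i$. To see this, apply the chain rule at a critical point of $\Pi_1$ in $U_1$.
\item[(b)] Distinct basins $U,U'$ are disjoint in every coordinate, because $U_i=U_i'$ implies $U_{i+1}=U'_{i+1}$. The intervals $U_i\cap\re$ and $U_i'\cap\re$ are ordered like the gaps they contain. So their order does not depend on $i$.
\item[(c)] Let $w^-$ and $w^+$ be the NEs just before and just after $w$, with coordinates $-\infty$ or $+\infty$ if there is none. Then $U_i\cap\re\subset(w_i^-,w_i^+)$. Indeed, this interval contains no fixed point of $\Pi_i$ other than $w_i$.
\end{enumerate}

\smallskip\noindent\textbf{Other gaps.}
Suppose that $P_i$ is not increasing on $G_i$. Since $u_i$ and $v_i$ are minimizers, the polynomial $P_i$ is increasing near both of them. A component of $\{P_i'<0\}$ in $G_i$ therefore has endpoints $c<c'$ in $G_i$. They satisfy
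\[
P_i'(c)=P_i'(c')=0,\qquad P_i(c)>P_i(c').
\]
Thus $P_i$ reverses the order of $c$ and $c'$. By (b), they cannot lie in two distinct basins. If one of the pairs $(i,c)$, $(i,c')$ lies in no basin, we charge $G$ to that pair. Otherwise both lie in one basin, and we charge $G$ to that basin.

\smallskip\noindent\textbf{Counting.}
A critical pair outside the basins is charged at most once, because distinct gaps are disjoint in every coordinate. A gap charged to a basin meets it in some coordinate. So, by (c), a basin is charged at most twice. In view of (a) and (b), it remains to show that a basin $U$ charged twice contains at least two critical pairs, counted with multiplicity.

This holds by construction if one of the two gaps is not monotone. If both are monotone, then (c) shows that each $P_i$ is increasing on $U_i\cap\re$. Take a critical pair $(i,c)$ in $U$. If $c$ is real, it is a zero of $P_i'$ of even multiplicity. If not, $(i,\bar c)$ is a second critical pair in $U$.
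\end{proof}

\subsection{Rings that attain the bound}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:ring}]
Let $n:=\sigma/2$. We first find increasing polynomials $P_i$ of degrees $k_i$ such that $\Pi:=P_N\circ\dots\circ P_1$ has $n$ real fixed points with multiplier $0$. For $n=1$, take $P_i=x^{k_i}$.

For $n\ge2$, partition $\{1,\dots,n\}$ into possibly empty sets $S_i$ with $|S_i|=(d_i-2)/2$. For $t\in\mathcal T_n$, define
\[
P_{i,t}(x):=\frac{\int_0^x\prod_{j\in S_i}(y-t_j)^2\,dy}{\int_0^1\prod_{j\in S_i}(y-t_j)^2\,dy},\qquad
\Psi_i(t):=\bigl(P_{i,t}(t_1),\dots,P_{i,t}(t_n)\bigr).
\]
Each $\Psi_i$ is a continuous self-map of $\mathcal T_n$. By compactness of $[0,1]^n$, the denominators are bounded below by some $\kappa\in(0,1]$. Consequently
\[
g_l(\Psi_i(t))\le g_l(t)/\kappa\ \text{ for all } l,\qquad
g_l(\Psi_i(t))\le g_l(t)^3/\kappa\ \text{ if } l\in S_i.
\]
Every $l$ lies in some $S_i$. So $\Psi:=\Psi_N\circ\dots\circ\Psi_1$ satisfies $g_l(\Psi(t))\le\kappa^{-3N}g_l(t)^3$. By Lemma~\ref{lm:kkm} with $s=1$, it has a fixed point $t^{(1)}$. Put $t^{(i+1)}:=\Psi_i(t^{(i)})$ and $P_i:=P_{i,t^{(i)}}$. Then $\Pi$ fixes each $t^{(1)}_j$. The multiplier is $0$, because $P_i'(t_j^{(i)})=0$ for $j\in S_i$.

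At each of these $n$ points, $\Pi(x)-x$ passes from positive to negative values. It is negative near $-\infty$ and positive near $+\infty$. So it takes alternating signs at some $2n+2$ points. These signs persist when each $P_i$ is replaced by $P_i+\eps x$, for small $\eps>0$. The ring game with $p_i'=P_i+\eps x$ and $a_{i,i+1}=1$ is strongly convex, and it has at least $2n+1=\sigma+1$ NEs. The signs and the strong convexity survive small changes of all coefficients. By the upper bound, the number of NEs is exactly $\sigma+1$.
\end{proof}

\subsection{General interactions}

The next construction gives the players nearly linear best responses. Later players cancel the linear parts and amplify what is left.

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Assume that $k_1=\min_ik_i$. Let $T_k$ be the Chebyshev polynomial of degree $k$. For $\eps>0$, define linear forms by $\ell_1:=x_1$ and $\ell_i:=(\ell_{i-1}-x_i)/\eps$. Put
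\begin{align*}
E_i&:=x_i+\eps T_{k_i}(x_i)-\ell_{i-1}=\eps\bigl(T_{k_i}(x_i)-\ell_i\bigr)\qquad(2\le i\le N),\\
E_1&:=x_1+\eps^Nx_1^{k_1}-\sum_{j=2}^N\eps^{j-2}x_j=\eps^{N-1}\bigl(\ell_N+\eps x_1^{k_1}\bigr).
\end{align*}
The form $\ell_{i-1}$ does not involve $x_i$. So the equations $E_i=0$ are the KKT system of a bilinear game with degrees $d_i$. Since $k_i$ is odd, $T_{k_i}'$ is bounded below on $\re$. Hence the game is strongly convex for small $\eps$.

Now pass to the combinations $E_2$, $\,E_{i+1}-E_i/\eps$ for $2\le i<N$, and $\eps^{1-N}E_1+E_N/\eps$. This linear change of equations is invertible, and it gives
\begin{align*}
x_2+\eps T_{k_2}(x_2)&=x_1,\\
x_{i+1}+\eps T_{k_{i+1}}(x_{i+1})&=T_{k_i}(x_i)\qquad(2\le i<N),\\
T_{k_N}(x_N)+\eps x_1^{k_1}&=0.
\end{align*}
At $\eps=0$, substitution reduces this system to $T_{D/k_1}(x_1)=0$, because $T_a\circ T_b=T_{ab}$. Thus it has $D/k_1$ nonsingular real solutions. By the implicit function theorem, they persist for small $\eps>0$. Fix such an $\eps$. The solutions and the strong convexity then persist under small changes of all $p_i$ and $a_{ij}$.
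\end{proof}

\section{The number of NEs of dense ring games}\label{sc:dense}

For a dense ring game, put $R_i:=p_i'/q_i'$ and $R:=R_N\circ\dots\circ R_1$. In both theorems below, $p_i'$ and $q_i'$ are coprime and $\deg R_i=k_i$. The KKT system is then $x_{i+1}=R_i(x_i)$. So an NE $u$ is determined by $u_1$, which is a fixed point of $R$.

\begin{theorem}\label{thm:dense}
Let $\sigma>0$. Suppose that each $p_i$ has degree $d_i$ and $d_i-1$ distinct complex critical values, and that $p_i'$ and $q_i'$ are coprime. These conditions hold for generic coefficients. Then the game \eqref{eq:dense} has at most $8\sum_ik_i^2$ NEs.
\end{theorem}

\begin{theorem}\label{thm:uni}
Let $\sigma>0$. A unimodal dense ring game has at most $2\sigma$ NEs. If all $d_i$ are even and at least two of them exceed $2$, then the space of dense ring games contains a nonempty open set of unimodal games with exactly $2\sigma$ NEs.
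\end{theorem}

In particular, for a fixed common even degree $d\ge4$, the largest number of NEs of a generic dense ring game grows linearly in $N$.

\subsection{The upper bounds}

\begin{lemma}\label{lm:br}
Under the assumptions of Theorem~\ref{thm:dense}, there is a set $Y_i\subset\re$ of at most $4(d_i-1)(d_i-2)+1$ points with the following property. On each component of $\re\setminus Y_i$, either $p_i-yq_i$ never has a minimizer, or it always has a unique minimizer $\beta_i(y)$, which is analytic in $y$.
\end{lemma}

\begin{proof}
We drop the index $i$. Let $a(y)$ be the coefficient of $x^d$ in $p-yq$, and let $\Delta(y,w)$ be the discriminant of $p-yq-w$ with respect to $x$. It has degree at most $2d-2$ in $y$ and degree $d-1$ in $w$. When $a(y)\neq0$, its roots in $w$ are the $d-1$ critical values of $p-yq$. The discriminant of $\Delta$ with respect to $w$ has degree at most $(2d-2)(2d-4)$ in $y$. Neither this discriminant nor $a$ vanishes at $y=0$. Let $Y$ be the set of their real zeros.

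Outside $Y$ the critical values are distinct, so the critical points are simple. On a component of $\re\setminus Y$, the real critical points therefore move analytically, their number is constant, and their values keep their order. The existence of a minimizer depends only on the parity of $d$ and the sign of $a(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Each $\beta_i$ is injective on its whole domain, since $R_i(\beta_i(y))=y$. For $z\in\re$, put $y_{N+1}:=z$ and $y_i:=\beta_i(y_{i+1})$ for $i=N,\dots,1$, as long as this is defined. Call $z$ \emph{exceptional} if, for some $i$, the point $y_{i+1}$ is defined and lies in $Y_i$. By injectivity, there are at most $b:=\sum_i|Y_i|$ exceptional points.

These points cut $\re$ into at most $b+1$ open intervals. By induction and connectedness, on each interval the map $\beta:=\beta_1\circ\dots\circ\beta_N$ is either nowhere defined, or everywhere defined and analytic. It satisfies $R(\beta(z))=z$. If $u$ is an NE, then $u_1$ is exceptional or is a fixed point of $\beta$.

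A fixed point of $\beta$ with $|\beta'|\ge1$ is a fixed point of $R$ with multiplier in $[-1,1]$. By Theorem~\ref{thm:fatou}(1), it is the limit of the orbit of a critical value of $R$. Each such value has the form $R_N\circ\dots\circ R_i(c)$ for a critical point $c$ of some $R_i$. So there are at most $\sum_i(2k_i-2)=2\sigma$ fixed points of this kind.

At every other fixed point, $\beta(z)-z$ passes from positive to negative values. Two such points cannot be consecutive fixed points in one interval. Hence there are at most $2\sigma+b+1$ of them. Altogether, the number of NEs is at most
\[
2b+4\sigma+1\le1+\sum_i(8d_i^2-20d_i+10)\le8\sum_i(d_i-1)^2.\qedhere
\]
\end{proof}

In a unimodal game, $R_i$ is injective on $\RR$ outside a finite set. So it has no turning point and is a homeomorphism of $\RR$. The first assertion of Theorem~\ref{thm:uni} thus follows from the next lemma.

\begin{lemma}\label{lm:circle}
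Let $\sigma>0$, and let $R_i$ be real rational functions of degrees $k_i$ that are homeomorphisms of $\RR$. Then $R=R_N\circ\dots\circ R_1$ has at most $2\sigma$ fixed points on $\RR$.
\end{lemma}

\begin{proof}
If $R$ reverses orientation, it has two fixed points. Suppose that it preserves orientation and has $r\ge1$ fixed points. They cut $\RR$ into $r$ invariant arcs, and the orbits in each arc converge to one of its endpoints. So at least $r/2$ fixed points have multiplier in $[0,1]$.

Let $w$ be one of them. By Theorem~\ref{thm:fatou}(1), some $R_i$ has a critical point $c$ such that the $R$-orbit of $R_N\circ\dots\circ R_i(c)$ converges to $w$. If $c\notin\RR$, then $\bar c$ has the same property. If $c\in\RR$, then the local degree of $R_i$ at $c$ is odd, so $c$ has multiplicity at least $2$. The pair $(i,c)$ determines $w$, and the total multiplicity of all pairs is $2\sigma$. Hence $r\le2\sigma$.
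\end{proof}

\subsection{Unimodal games that attain the bound}

We need a rational substitute for the polynomials $P_{i,t}$. We build it from half-planes, following the description of rational functions with real critical points by Eremenko and Gabrielov \cite{EG}. Let $\mathcal H_k$ be the set of real rational functions of degree at most $k$ that are increasing homeomorphisms of $\re$ and fix $0$ and $1$. Inverses always refer to these homeomorphisms.

\begin{lemma}\label{lm:family}
For each real tuple $v=(v_1<\dots<v_{2m})$ there is $H_v\in\mathcal H_{2m+1}$, of degree $2m+1$ and with a simple pole at $\infty$, such that:
\begin{enumerate}
\item the points $c_j:=H_v^{-1}(v_j)$ are critical points of $H_v$;
\item $c_j$ and $c_{2m+1-j}$ are joined by an arc in $\cpx$ on which $H_v$ is real, and which meets $\re$ only at its endpoints;
\item $H_v^{-1}(x)$ is continuous in $(v,x)$.
\end{enumerate}
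\end{lemma}

\begin{proof}
For $m=0$, take the identity. Otherwise let $I_j:=[v_j,v_{2m+1-j}]$ for $1\le j\le m$. Take copies $A_0,\dots,A_m$ of the closed upper half-plane and copies $B_1,\dots,B_m$ of the closed lower half-plane, each including $\infty$. Glue $B_j$ to $A_{j-1}$ along $I_j$, and to $A_j$ along the closure of $\RR\setminus I_j$. Each step attaches a disc along a boundary arc, so the result is a closed disc. Its boundary consists of $\RR\setminus I_1$ in $A_0$, of $I_j\setminus I_{j+1}$ in $A_j$ for $0<j<m$, and of $I_m$ in $A_m$. It projects bijectively onto $\RR$.

Glue this disc to its mirror image. We obtain a sphere with a branched covering of degree $2m+1$ onto the Riemann sphere. Pull back the complex structure and uniformize, placing the boundary points over $0,1,\infty$ at $0,1,\infty$. The mirror symmetry becomes complex conjugation, and the covering becomes a function $H_v\in\mathcal H_{2m+1}$. It is unbranched at $\infty$. Six half-planes meet at each $c_j$, so the local degree there is $3$. This proves (1). The seam between $A_{j-1}$ and $B_j$ is the arc in (2).

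For (3), let $v'\to v$. Let $\phi$ be the piecewise linear homeomorphism of $\re$ that interpolates $\phi(v_j)=v_j'$ and has slope $1$ outside $I_1$. The map $\Phi(x+\mathrm iy):=\phi(x)+\mathrm iy$ is quasiconformal, with dilatation tending to $1$. It lifts, half-plane by half-plane, to a homeomorphism $\widetilde\Phi$ with the same dilatation and with $H_{v'}\circ\widetilde\Phi=\Phi\circ H_v$. The preimages of $0,1,\infty$ under $\widetilde\Phi$ tend to $0,1,\infty$. By compactness of normalized quasiconformal maps, $\widetilde\Phi$ tends to the identity. Hence $H_{v'}^{-1}=\widetilde\Phi\circ H_v^{-1}\circ\phi^{-1}$ tends to $H_v^{-1}$ locally uniformly.
\end{proof}

Bondarenko and Viazovska \cite{BV} proved that a rational function $H$ of degree at most $k$, continuous and increasing on $[-1,1]$, satisfies $H'(0)\le C_k\max_{[-1,1]}|H|$, where $C_k$ depends only on $k$. If $H$ is continuous and increasing on $\re$, rescaling gives
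\begin{equation}\label{eq:bv}
H'(x)\le C_k\,\frac{H(x+r)-H(x-r)}{r}\qquad(x\in\re,\ r>0).
\end{equation}

\begin{lemma}\label{lm:compact}
Every sequence in $\mathcal H_k$ has a subsequence $H_\nu$ that converges to a rational function $H$, strictly increasing on $\re$. The convergence is locally uniform on $\re$, and also on $\cpx$ minus a finite set. If $x_\nu\to c$ in $\re$, then $H_\nu'(x_\nu)$ is bounded, and it tends to $0$ when $H'(c)=0$.
\end{lemma}

\begin{proof}
Write $H_\nu=\lambda_\nu G_\nu$, where $\lambda_\nu>0$ and $G_\nu$ is a quotient of two polynomials of degree at most $k$ with coefficient vectors of norm $1$. Along a subsequence, both polynomials converge. So $G_\nu$ converges to a rational function $G\not\equiv0$, locally uniformly off a finite set. Being increasing, the $G_\nu$ are uniformly bounded on compact real intervals. By \eqref{eq:bv}, they are uniformly Lipschitz there. Thus $G_\nu\to G$ locally uniformly on $\re$.

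The limit is nondecreasing, rational and not identically zero, and $G(0)=0$. So it is strictly increasing, and $\lambda_\nu=1/G_\nu(1)\to1/G(1)$. Put $H:=G/G(1)$. By \eqref{eq:bv},
\[
\limsup_\nu H_\nu'(x_\nu)\le C_k\bigl(H(c+r)-H(c-r)\bigr)/r
\]
for every $r>0$. Letting $r\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:uni}]
Let $m_i:=(d_i-2)/2$. Consider the word of length $\sigma$
\[
1^{m_1}2^{m_2}\cdots N^{m_N}\,1^{m_1}2^{m_2}\cdots N^{m_N},
\]
where exponents denote repetition. Let $S_i$ be the set of positions of the letter $i$. We call the $j$th and the $(2m_i+1-j)$th elements of $S_i$ \emph{partners}. They lie in different blocks of the letter $i$.

A nonempty interval $L\subset\{1,\dots,\sigma\}$ that is closed under taking partners is the whole set. Indeed, if $L$ meets $S_i$, then it meets both blocks of $i$. So it contains a full block of every letter $j\ne i$, and hence all of $S_j$. By assumption, one of these $S_j$ is nonempty. Repeating the argument with this $j$ gives $S_i\subset L$.

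\smallskip\noindent\textbf{Step 1: a composition with $\sigma$ critical fixed points.}
Given $t\in\mathcal T_\sigma$, put $t^{(N+1)}:=t$. For $i=N,\dots,1$, let $R_i:=H_v$ with $v=(t_j^{(i+1)})_{j\in S_i}$, and let $t^{(i)}_j:=R_i^{-1}(t_j^{(i+1)})$ for all $j$. By Lemma~\ref{lm:family}(3), $\Psi(t):=t^{(1)}$ is a continuous self-map of $\mathcal T_\sigma$. We claim that it satisfies the hypothesis of Lemma~\ref{lm:kkm} with $s=-1$.

If not, there are an index $l$ and a sequence of tuples $t$ along which
\begin{equation}\label{eq:contra}
g_l(t^{(1)})\le g_l(t^{(N+1)})\to0.
\end{equation}
Pass to a subsequence such that $t^{(i)}\to\tau^{(i)}$ and $R_i\to R_i^*$ as in Lemma~\ref{lm:compact}, for all $i$. Each $R_i^*$ is strictly increasing and maps $\tau^{(i)}$ to $\tau^{(i+1)}$. So the interval
\[
L:=\{j\mid\tau_j^{(i)}=\tau_l^{(i)}\}
\]
does not depend on $i$. It contains $l$ and $l+1$, but not both $1$ and $\sigma$. Hence there are $i$ and $j\in L\cap S_i$ whose partner $j'$ is not in $L$. Put $c:=\tau_l^{(i)}$.

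Suppose that $(R_i^*)'(c)\ne0$. Choose a small circle $\Gamma$ about $c$ that avoids the finite set of Lemma~\ref{lm:compact}, leaves $\tau_{j'}^{(i)}$ outside, and lies in a disc on which $R_i^*$ is holomorphic and injective. Consider the quotient
\[
\frac{R_i(z)-R_i(\bar z)}{z-\bar z},
\]
interpreted as $R_i'(z)$ for real $z$. Since $R_i\to R_i^*$ uniformly near $\Gamma$, this quotient converges uniformly on $\Gamma$ to the same quotient for $R_i^*$, which has no zero there. So, far along the sequence, $R_i$ is nonreal at all nonreal points of $\Gamma$. But the arc of Lemma~\ref{lm:family}(2) from $t_j^{(i)}$ to $t_{j'}^{(i)}$ crosses $\Gamma$ at a nonreal point. This contradiction shows that $(R_i^*)'(c)=0$.

By the mean value theorem and Lemma~\ref{lm:compact}, the ratio $g_l(t^{(i+1)})/g_l(t^{(i)})$ tends to $0$ for this $i$, and it is bounded for every other player. The product of these ratios tends to $0$, contrary to \eqref{eq:contra}. This proves the claim.

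Take $t$ to be a fixed point of $\Psi$. Then $R=R_N\circ\dots\circ R_1$ fixes $t_1,\dots,t_\sigma$. All their multipliers are $0$, by Lemma~\ref{lm:family}(1).

\smallskip\noindent\textbf{Step 2: from maps to games.}
Replace each $R_i$ by $R_i+\eps x$, with small $\eps>0$. The poles and their orders do not change, so the degree remains $k_i$. Now each $R_i$ is a diffeomorphism of $\RR$, and $R$ still has $\sigma$ attracting fixed points on $\RR$. Between two cyclically consecutive ones lies another fixed point. By Lemma~\ref{lm:circle}, $R$ has exactly $2\sigma$ fixed points on $\RR$. The same holds for all nearby real maps of degrees $k_i$, and by compactness their fixed points are close to those of $R$.

Choose $w_1\in\RR$ not fixed by $R$, and put $w_{i+1}:=R_i(w_i)$ for $i<N$. Change the $i$th coordinate by an orientation-preserving real M\"obius map that sends $w_i$ to $\infty$. Then $R_i(\infty)=\infty$ for $i<N$, and the fixed points give $2\sigma$ solutions $u\in\re^N$ of $u_{i+1}=R_i(u_i)$. Let $J_i$ be the smallest interval containing their $i$th coordinates. For $i<N$, the function $R_i$ has no pole on $\re$ and maps $J_i$ onto $J_{i+1}$. Also $R(J_1)=J_1$, because $R$ preserves orientation and fixes the endpoints of $J_1$. So $R_N$ has no pole on $J_N$.

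We can therefore write $R_i=p_i'/q_i'$, with coprime $p_i',q_i'$ of degrees at most $k_i$ and with $q_i'>0$ on $J_i$. This defines a unimodal dense ring game. For each of the $2\sigma$ solutions $u$, the only real zero of $p_i'-u_{i+1}q_i'$ is $u_i$. The derivative there is $q_i'(u_i)R_i'(u_i)>0$. Thus $u_i$ is the global minimizer of $p_i-u_{i+1}q_i$, and $u$ is an NE.

Under small changes of the $p_i$ and $q_i$, each $R_i$ remains a diffeomorphism of $\RR$ of degree $k_i$ as a rational map, and $q_i'$ remains positive near $J_i$. So the same argument applies to all nearby games.
\end{proof}

\section{Examples}\label{sc:ex}

\begin{example}
Consider the convex bilinear ring game
\[
f_1=\tfrac14x_1^4-x_1x_2,\qquad f_2=\tfrac14(x_2-1)^4+x_2-x_1x_2.
\]
Its NEs correspond to the real roots of $(x^3-1)^3+1-x$. This polynomial has alternating signs at $-1,-0.25,0.25,0.9,1.1,2$. So five of the nine complex KKT points are NEs, as many as Theorem~\ref{thm:ring} permits. The following table gives the numbers for $N$ quartic players.
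\begin{center}
\begin{tabular}{l|c|c}
class of games & mixed volume & maximal number of NEs\\ \hline
bilinear ring & $3^N$ & $2N+1$\\
unimodal dense ring & $3^N+1$ & $4N$\\
generic dense ring & $3^N+1$ & between $4N$ and $72N$\\
generic bilinear & $3^N$ & between $3^{N-1}$ and $3^N$
\end{tabular}
\end{center}
\end{example}

\begin{example}
The gap in Theorem~\ref{thm:ring} is not caused by a decomposition of the KKT system. Take $P_i=x^{k_i}$ for $i<N$ and $P_N=x^{k_N}-1$. Then $\Pi_1(x)-x=x^D-x-1$, whose Galois group over $\mathbb Q$ is the full symmetric group \cite{Osada}. So the same is true of $\Pi_1(x)-x$ when the game has indeterminate coefficients. By Hilbert's irreducibility theorem, the rational specializations with this group are dense in the real parameter space. Hence there are strongly convex ring games with rational coefficients and $\sigma+1$ NEs, each of which has algebraic degree $D$.
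\end{example}

\begin{example}
The bounds for rings fail if the rival's strategy enters nonlinearly, or if coupled constraints are allowed. The costs $f_i=\frac12x_i^2-x_i(2x_{i+1}^2-1)$ give one NE for each of the $2^N$ real fixed points of $T_{2^N}$. Similarly, let the $i$th player minimize $x_i$ subject to $x_i\ge2x_{i+1}-1$ and $x_i\ge1-2x_{i+1}$. Then $x_i=|2x_{i+1}-1|$, and there are $2^N$ generalized Nash equilibria.
\end{example}

\section{Conclusions and discussions}

For unconstrained scalar games, the optimality theorem of Lee and Tang can be nearly tight or exponentially far from tight when it is measured against equilibria. With general bilinear interactions, the mixed volume is attained up to one factor $d_i-1$. On a ring, the number of equilibria is bounded by a sum over the players, and we have found the exact maximum for bilinear games and for unimodal games.

Three questions remain open. First, our ring theorems bound the size of the output, but they do not supply a faster algorithm. Can all NEs of a generic ring game be found by tracking polynomially many paths? Second, we do not know whether the bound of Theorem~\ref{thm:dense} can be made linear in the degrees. Third, the exact maximum for generic bilinear games with even degrees is unknown. The expression $\prod(d_i-1)-\prod(d_i-2)$ is correct for $N=2$ and whenever some $d_i$ equals $2$, by Theorems~\ref{thm:ring} and~\ref{thm:network}. We do not know whether it is correct in any other case.

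\end{document}
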